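# A Short Proof of Closure and Consistency for Well-Defined ASPIC⁺ Frameworks with Reasonable Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of Modgil and Prakken's theorem that well-defined ASPIC⁺ frameworks with reasonable argument orderings satisfy the closure and consistency postulates. One minimal counterexample handles transposition and contraposition, frameworks with and without consistent premises, and both notions of conflict freeness. The definition of a reasonable ordering refers to arguments $C_1,\dots,C_n$, among which we allow repetitions. We then show that if repetitions are forbidden, the theorem still holds for frameworks with consistent premises and for those closed under contraposition, but is false in the remaining case.

## 1 Introduction

In Dung's theory of argumentation [3], sets of arguments are evaluated by looking only at the conflicts between them. Nothing at this level ensures that the conclusions of jointly accepted arguments are consistent, or that they include their own deductive consequences. Caminada and Amgoud [1] formulated these requirements as *rationality postulates*. Preferences make the postulates harder to secure, since an attack by a weaker argument may fail and leave both sides of a conflict standing.

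The ASPIC⁺ framework [9] gives conditions under which this does not happen. The central result of Modgil and Prakken [8, Theorems 12–15] is that the postulates hold in every *well-defined* framework with a *reasonable* ordering, whether or not arguments must have consistent premises. It is accompanied by Dung's fundamental lemma and by the equivalence of the attack and defeat notions of conflict freeness [8, Propositions 9–11 and 16]. Their proof starts from an attack that fails and rearranges the arguments involved into one that succeeds. Separate arguments then deal with consistency of premises, conflict freeness, consistency of conclusions, and the equivalence.

We make two contributions. First, we derive all these results from one statement: in such a framework, the arguments acceptable with respect to a conflict free set form a closed and consistent set. To prove it we take a smallest inconsistent set $T$ of acceptable, directly attackable arguments. Each $C\in T$ has a counter-argument built from $T$, an observation due to Dung and Thang [5]. By minimality, that counter-argument uses every member of $T$ except possibly $C$. If we list $C$ twice whenever it is used against itself, then the definition of a reasonable ordering applies verbatim, and says that one of the counter-arguments succeeds. But one acceptable argument cannot defeat another.

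Second, we settle a point of interpretation on which the theorem depends. The definition of reasonableness in [8] concerns an indexed collection $\{C_1,\dots,C_n\}$, and can be read with or without repeated entries. With repetitions, we prove the whole theorem. Without them, we prove it for frameworks with consistent premises and for frameworks closed under contraposition, and we refute the remaining case.

Section 2 reviews the definitions. Section 3 states the main results, and Section 4 examines the assumption on orderings. Section 5 discusses related work and the origin of the ideas used. Proofs are in the Appendix, where Section 7.1 contains the entire proof of the main theorem and relies on no outside result.

## 2 The ASPIC⁺ Framework

This section recalls the framework of [8]. Numbered references to [8] are to its corrected arXiv version.

### 2.1 Arguments

**Definition 1 [Argumentation theory].** An *argumentation theory* consists of:

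- a language $\mathcal L$, with a set $\overline\varphi\subseteq\mathcal L$ for each $\varphi\in\mathcal L$;
- disjoint sets $\mathcal R_s$ of *strict* rules $\varphi_1,\dots,\varphi_k\to\psi$ and $\mathcal R_d$ of *defeasible* rules $\varphi_1,\dots,\varphi_k\Rightarrow\psi$, each $r\in\mathcal R_d$ having a name $n(r)\in\mathcal L$;
- disjoint sets $\mathcal K_n\subseteq\mathcal L$ of *axioms* and $\mathcal K_p\subseteq\mathcal L$ of *ordinary premises*.

Suppose $\varphi\in\overline\psi$. Then $\varphi$ is a *contradictory* of $\psi$ if also $\psi\in\overline\varphi$, and a *contrary* of $\psi$ otherwise. Every formula is assumed to have a contradictory.

We write $Cl(S)$ for the closure of $S\subseteq\mathcal L$ under strict rules, and $S\vdash\varphi$ for $\varphi\in Cl(S)$. The set $S$ is *consistent* if it has no members $\varphi,\psi$ with $\varphi\in\overline\psi$. It is *c-consistent* if $Cl(S)$ contains no pair of contradictories.

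**Definition 2 [Arguments].** *Arguments* are the finite trees generated as follows. Each $\varphi\in\mathcal K_n\cup\mathcal K_p$ is a one-node argument with conclusion $\varphi$. If the conclusions of $A_1,\dots,A_k$ are the antecedents of a rule with consequent $\psi$, then applying this *top rule* gives an argument $[A_1,\dots,A_k\to\psi]$ or $[A_1,\dots,A_k\Rightarrow\psi]$ with conclusion $\psi$.

The *sub-arguments* of $A$ are its subtrees, including $A$. We write $\mathtt{Conc}(A)$, $\mathtt{Prem}(A)$, $\mathtt{Prem}_p(A)$ and $\mathtt{DefRules}(A)$ for its conclusion, premises, ordinary premises and defeasible rules, and extend this notation to sets of arguments. An argument is *strict* if it has no defeasible rules, *firm* if it has no ordinary premises, and *c-consistent* if its set of premises is c-consistent.

An argument is a *strict continuation* of a finite set $U$ of arguments if it has exactly the ordinary premises and defeasible rules occurring in $U$, and at least the axioms and strict rules occurring in $U$.

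**Definition 3 [Maximal fallible sub-arguments].** Call an argument *basic* if it is an ordinary premise or has a defeasible top rule. The set of *maximal fallible sub-arguments* of $A$ is

$$
M(A)=\begin{cases}\{A\}&\text{if $A$ is basic,}\\ \emptyset&\text{if $A$ is an axiom,}\\ M(A_1)\cup\dots\cup M(A_k)&\text{if } A=[A_1,\dots,A_k\to\psi].\end{cases}
$$

For a set $T$ of basic arguments, put $\langle T\rangle=Cl(\mathtt{Conc}(T)\cup\mathcal K_n)$.

Thus $M(A)\subseteq T$ means that $A$ is assembled by strict rules from axioms and members of $T$. Two facts are immediate from the recursion.

- **(M1)** $A$ is a strict continuation of $M(A)$, and each basic sub-argument of $A$ is a sub-argument of a member of $M(A)$.
- **(M2)** $\langle T\rangle$ is the set of conclusions of the arguments $A$ with $M(A)\subseteq T$.

### 2.2 Attacks and Defeats

**Definition 4 [Structured argumentation frameworks].** A *SAF* consists of the set $\mathcal A$ of all arguments of a theory, an ordering $\preceq$ on $\mathcal A$, and the attack relation below. A *c-SAF* is defined likewise, with $\mathcal A$ the set of all c-consistent arguments. We write *(c-)SAF* to cover both. The strict counterpart $\prec$ of $\preceq$ is irreflexive; neither transitivity nor totality is assumed.

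**Definition 5 [Attack and defeat].** Let $A,B\in\mathcal A$, and let $C$ be a basic sub-argument of $B$. Then $A$ *attacks* $B$ on $C$ if

- $\mathtt{Conc}(A)\in\overline{\mathtt{Conc}(C)}$ (an *undermining* or *rebutting* attack), or
- $C$ has a defeasible top rule $r$ and $\mathtt{Conc}(A)\in\overline{n(r)}$ (an *undercut*).

The attack *succeeds* if it is an undercut, or $\mathtt{Conc}(A)$ is a contrary of $\mathtt{Conc}(C)$, or $A\nprec C$. We say that $A$ *defeats* $B$ if some attack by $A$ on $B$ succeeds.

### 2.3 Extensions and Well-Defined Frameworks

**Definition 6 [Extensions].** A set $E\subseteq\mathcal A$ is *attack conflict free* if no member attacks a member, and *defeat conflict free* if no member defeats a member. An argument $A\in\mathcal A$ is *acceptable* with respect to $E$ if each defeater of $A$ is defeated by a member of $E$. We denote the set of these arguments by $F(E)$.

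For either notion of conflict freeness, a conflict free $E$ is *admissible* if $E\subseteq F(E)$ and *complete* if $E=F(E)$. The *preferred* extensions are the maximal complete ones, and the *grounded* extension is the least complete one. A *stable* extension is a preferred extension that defeats every argument outside it. The prefixes *att* and *def* indicate which notion of conflict freeness is used.

In the next definition, $-\varphi$ stands for an arbitrary contradictory of $\varphi$ when it occurs to the left of $\to$ or $\vdash$, and for some contradictory when it occurs to the right.

**Definition 7 [Well-defined frameworks].** A theory is:

- *axiom consistent* if $Cl(\mathcal K_n)$ is consistent;
- *well formed* if no axiom and no consequent of a strict rule has a contrary;
- *closed under transposition* if, for each strict rule $\varphi_1,\dots,\varphi_k\to\psi$ and each $i$, the rule $\varphi_1,\dots,\varphi_{i-1},-\psi,\varphi_{i+1},\dots,\varphi_k\to-\varphi_i$ is in $\mathcal R_s$;
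- *closed under contraposition* if $S\vdash\psi$ and $\varphi\in S$ imply $(S\setminus\{\varphi\})\cup\{-\psi\}\vdash-\varphi$;
- *c-classical* if $S\setminus\{\varphi\}\vdash-\varphi$ whenever $S$ is a minimal c-inconsistent set and $\varphi\in S$.

A SAF is *well defined* if its theory is axiom consistent, well formed, and closed under transposition or contraposition. For a c-SAF the theory must also be c-classical.

**Definition 8 [Reasonable orderings].** The ordering is *reasonable* if the following hold for arguments in $\mathcal A$.

1. (i) If $A$ is strict and firm and $B$ is not, then $B\prec A$. (ii) If $B$ is strict and firm, then $B\nprec A$. (iii) If $A'$ is a strict continuation of $\{A\}$, then $A\nprec B$ implies $A'\nprec B$, and $B\nprec A$ implies $B\nprec A'$.
2. Given $C_1,\dots,C_n$ with $n\ge1$, and for each $i$ a strict continuation $D_i$ of $\{C_j\mid j\ne i\}$, there is an $i$ with $D_i\nprec C_i$.

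In condition 2 the $C_i$ need not be distinct. Section 4.1 treats the other reading.

## 3 Properties and Postulates

In this section we first describe the set $F(E)$, and then read off the postulates and the relation between the two notions of conflict freeness.

### 3.1 Properties of Acceptable Arguments

**Definition 9 [Clash].** A *clash* is a finite set $T$ of basic arguments such that $\langle T\rangle$ contains a pair of contradictories. It is *minimal* if no proper subset is a clash.

The assumptions on strict rules supply a counter-argument to each member of a minimal clash.

**Proposition 1.** Let $T$ be a minimal clash in the theory of a well-defined (c-)SAF. For each $C\in T$ there is an argument $D_C$ that concludes a contradictory of $\mathtt{Conc}(C)$ and satisfies $M(D_C)\cup\{C\}=T$. If the theory is c-classical, one can take $M(D_C)=T\setminus\{C\}$.

The assumption on the ordering ensures that such counter-arguments cannot all be too weak.

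**Proposition 2.** Every reasonable ordering has the following property.

> **(R)** If $T\subseteq\mathcal A$ is a finite non-empty set of basic arguments, and $D_C\in\mathcal A$ satisfies $M(D_C)\cup\{C\}=T$ for each $C\in T$, then $D_C\nprec C$ for some $C\in T$.

Together these facts exclude clashes among acceptable arguments, which gives the main result. Note that $E$ is not required to be admissible.

**Theorem 3.** Let $E$ be a defeat conflict free set in a well-defined (c-)SAF with a reasonable ordering. Then:

1. $F(E)$ is closed under sub-arguments;
2. $\mathtt{Conc}(F(E))$ is closed under strict rules;
3. $\mathtt{Conc}(F(E))$ is consistent;
4. $F(E)$ is attack conflict free.

The proof uses the ordering only through (R). For c-SAFs it uses neither transposition nor contraposition.

### 3.2 Rationality Postulates

The following contains Theorems 12–15 and Corollary 17 of [8], and extends indirect consistency from complete to admissible extensions.

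**Corollary 4 [Rationality postulates].** In a well-defined (c-)SAF with a reasonable ordering, under either notion of conflict freeness:

1. every complete extension $E$ is closed under sub-arguments, and $\mathtt{Conc}(E)=Cl(\mathtt{Conc}(E))$;
2. for every admissible extension $E$, both $\mathtt{Conc}(E)$ and $Cl(\mathtt{Conc}(E))$ are consistent.

### 3.3 Comparison of the Two Notions of Conflict Freeness

Propositions 9–11 and 16 of [8] follow just as directly.

**Corollary 5.** In a well-defined (c-)SAF with a reasonable ordering:

1. if $E$ is conflict free in either sense, then $\mathtt{Prem}(F(E))$ is c-consistent;
2. if $E$ is admissible in either sense and $A,A'\in F(E)$, then $E\cup\{A\}$ is admissible in both senses and $A'\in F(E\cup\{A\})$;
3. the *att* and *def* versions of admissible, complete, preferred, grounded and stable extensions coincide.

## 4 The Assumption on Argument Orderings

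### 4.1 Reasonableness without Repetitions

Call an ordering *weakly reasonable* if it satisfies Definition 8 with condition 2 restricted to pairwise distinct $C_1,\dots,C_n$. The set notation and informal explanation of [8, Definition 18] suggest this reading. It suffices in all cases but one.

**Proposition 6.** Theorem 3 and Corollaries 4 and 5 hold for weakly reasonable orderings in well-defined c-SAFs, and in well-defined SAFs closed under contraposition.

In the remaining case, that of SAFs closed only under transposition, consistency can fail. So the theorem of [8] is not true in full under this reading.

**Example 7.** Let $\mathcal L$ consist of the literals over $p,q,r$, each in conflict only with its complement. Put $\mathcal K_p=\{p,q\}$ and $\mathcal K_n=\mathcal R_d=\emptyset$. Let $\mathcal R_s$ consist of all rules

$$x,y\to-z\qquad\text{with }\{x,y,z\}=\{p,q,r\}\text{ or }\{x,y,z\}=\{p,q,\neg r\}.$$

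These rules are closed under transposition, and the SAF is well defined. Call an argument *compound* if it applies a rule. Every compound argument has both $p$ and $q$ as premises, since an innermost rule application needs two different premises. Order the arguments in two levels, with $p$ and $q$ strictly above all compound arguments.

This ordering is weakly reasonable. No argument is strict and firm, and the level of an argument depends only on its premises, so condition 1 holds. Suppose $D_i\prec C_i$ for all $i$, with the $C_i$ distinct. Then each $C_i$ is $p$ or $q$, so each $D_i$ has at most one premise. Hence $D_i$ is not compound, contradicting $D_i\prec C_i$.

Every attack is made by a compound argument on $p$ or $q$, and fails. There are therefore no defeats. The set consisting of $[p,q\to r]$ and $[p,q\to\neg r]$ is *att*-admissible, the set of all arguments is *def*-complete, and both have inconsistent conclusions. Definition 8 excludes this ordering through the list $p,p,q,q$.

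### 4.2 Weakest and Last Link Orderings

The choice of reading does not affect the concrete orderings of [8, Section 5.1], since (R) can be checked for them directly. Let $\mathtt{LDR}(A)$ be the set of defeasible top rules of members of $M(A)$. Let $\lhd$ compare finite sets of rules, and finite sets of premises, with $\emptyset\lhd\Gamma$ never holding.

- Under the *last link* principle, $B\prec A$ means $\mathtt{Prem}_p(B)\lhd\mathtt{Prem}_p(A)$ if both arguments are strict, and $\mathtt{LDR}(B)\lhd\mathtt{LDR}(A)$ otherwise.
- Under the *weakest link* principle, $B\prec A$ means $\mathtt{Prem}_p(B)\lhd\mathtt{Prem}_p(A)$ if both arguments are strict; failing that, $\mathtt{DefRules}(B)\lhd\mathtt{DefRules}(A)$ if both are firm; and both comparisons otherwise.

The comparison $\lhd$ is *reasonable inducing* if it is a strict partial order and, for $f\in\{\mathtt{LDR},\mathtt{DefRules},\mathtt{Prem}_p\}$, whenever $f(B_1)\cup\dots\cup f(B_k)\lhd f(A)$ there is an $i$ with $f(B_i)\lhd f(A)$. The elitist and democratic comparisons are examples [8, Propositions 21 and 22].

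**Proposition 8.** The last and weakest link orderings based on a reasonable inducing comparison satisfy (R). Hence Theorem 3 and Corollaries 4 and 5 hold in every well-defined (c-)SAF with such an ordering.

## 5 A Discussion of Related Work

### 5.1 Comparison with the Proof of Modgil and Prakken

The development in [8] rests on its Proposition 8, which constructs counter-arguments with prescribed fallible parts. For transposition, that construction is referred to a generalisation of [1, Lemma 6]. A further lemma analyses failed attacks, and Propositions 9, 10 and 16 and Theorem 14 each have their own proof by contradiction, the last three by cases. The present proof replaces these with one minimal counterexample. It needs no analysis of failed attacks and no case distinction on firm, strict, plausible and defeasible arguments. Nor does it track the contents of a counter-argument while building it, since minimality determines them afterwards.

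This last difference also avoids a gap. Proposition 8(1) of [8] asserts that if $A$ and $B$ have contradictory conclusions and $B'\in M(B)$, then some strict continuation of $(M(B)\setminus\{B'\})\cup M(A)$ attacks $B$ on $B'$. In Example 7, take $A=p$, $B=[[p,q\to r],q\to\neg p]$ and $B'=q$. The assertion requires an argument for $\neg q$ whose only premise is $p$, and there is none. The cause is that $q$ occurs twice in $B$, while transposing along a branch removes only one occurrence. This is independent of the ordering, and is distinct from the problem with the elitist comparison that is analysed in [10] and corrected in the arXiv version of [8].

Some ingredients are retained. Lemma 9 below collects standard facts (compare [3] and [8, Lemmas 35 and 37]). Transposing rules along a branch goes back to [1]. Reasonableness is applied to a minimal c-inconsistent set of *premises* in the proof of [8, Proposition 9], and our proof shows that a version of that argument can carry the whole theorem.

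### 5.2 Comparison with Other Approaches to the Postulates

The closest work in method is that of Dung and Thang [5]. They derive closure and consistency from abstract conditions on the bases of arguments, and show that transposition and contraposition both imply a *self-contradiction* axiom: a minimal inconsistent set entails the negation of each of its members. The existence of the counter-arguments in Proposition 1 is this observation, which we reprove. Dung [4] and Dung and Thang [6] treat priorities on defeasible rules through axioms on attack relations. The plan of showing that an inconsistent set is defeated by an argument generated from it corresponds to the *inconsistency-resolving* property of that line of work.

To our knowledge, those results do not cover arbitrary reasonable orderings on arguments together with c-SAFs. Two steps are added here for that purpose. The identity $M(D_C)\cup\{C\}=T$, with the repetition of list entries, connects self-contradiction to reasonableness. Measuring a clash by its total number of nodes lets the same minimal choice also show that the counter-arguments have c-consistent premises.

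Other work obtains the postulates after changing the formalism, for example by restricting the use of strict rules [7], or by adopting different attacks and a semantics with deductive support [2]. Those results concern different systems from the one studied here.

## 6 Conclusions

For well-defined (c-)SAFs with reasonable orderings, the closure and consistency postulates, the fundamental lemma and the agreement of the two notions of conflict freeness all follow from one fact: the arguments acceptable with respect to a conflict free set include no clash. The proof also locates the only point at which preferences matter. An argument may be needed in its own refutation, and for SAFs closed only under transposition the condition on orderings must allow for this.

## 7 Appendix

### 7.1 Proofs for Section 3

**Proof of Proposition 1.** Let $T$ be a minimal clash and $C\in T$. It is enough to find a contradictory of $\mathtt{Conc}(C)$ in $\langle T\rangle$, or in $\langle T\setminus\{C\}\rangle$ in the c-classical case. Indeed, by (M2) this formula is the conclusion of an argument $D_C$ with $M(D_C)\subseteq T$, respectively $M(D_C)\subseteq T\setminus\{C\}$. Then $M(D_C)\cup\{C\}$ is a clash, and so equals $T$.

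Suppose the theory is c-classical. The set $\mathtt{Conc}(T)\cup\mathcal K_n$ has a finite c-inconsistent subset, and hence a minimal one $S$. Since $T\setminus\{C\}$ is not a clash, $\mathtt{Conc}(C)\in S$. By c-classicality, $S\setminus\{\mathtt{Conc}(C)\}$ derives a contradictory of $\mathtt{Conc}(C)$, which thus lies in $\langle T\setminus\{C\}\rangle$.

Otherwise, call a formula *refuted* if it has a contradictory in $\langle T\rangle$. If a strict rule has all its antecedents in $\langle T\rangle$ and its consequent is refuted, then each antecedent is refuted. To see this, apply the transposed rule, or apply contraposition to the set of antecedents.

By (M2) there are arguments $X,Y$ with contradictory conclusions and $M(X)\cup M(Y)\subseteq T$. This union is a clash and so equals $T$. Say $C\in M(X)$. Then a path leads from the root of $X$ to $C$ through strict rules only, and the antecedents of these rules lie in $\langle T\rangle$ by (M2). Since $\mathtt{Conc}(X)$ is refuted, so is each formula on the path, including $\mathtt{Conc}(C)$. ∎

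**Proof of Proposition 2.** List the members of $T$ as $C_1,\dots,C_n$, writing $C$ twice if $C\in M(D_C)$ and once otherwise. Then $\{C_j\mid j\ne i\}=M(D_{C_i})$ for every $i$. By (M1), $D_{C_i}$ is a strict continuation of this set. Condition 2 of Definition 8 gives $D_{C_i}\nprec C_i$ for some $i$. ∎

**Lemma 9.** Let $E$ be a defeat conflict free set in a (c-)SAF.

- (a) No member of $F(E)$ defeats a member of $F(E)$.
- (b) $F(E)$ is closed under sub-arguments.
- (c) If $A\in\mathcal A$ and $M(A)\subseteq F(E)$, then $A\in F(E)$.

**Proof.** (a) Suppose $X,Y\in F(E)$ and $X$ defeats $Y$. Then some $Z\in E$ defeats $X$, and so some member of $E$ defeats $Z$, which is impossible.

(b) A sub-argument of $A\in\mathcal A$ is in $\mathcal A$, and each of its defeaters defeats $A$.

(c) Whether an attack succeeds depends only on the attacker and the basic sub-argument attacked. By (M1), each defeater of $A$ therefore defeats a member of $M(A)$. ∎

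**Proof of Theorem 3.** Write $F=F(E)$. We first show that **no subset of $F$ is a clash**.

Suppose otherwise, and choose a clash $T\subseteq F$ whose members have the least total number of nodes. Then $T$ is a minimal clash, and it is non-empty by axiom consistency. Take the arguments $D_C$ of Proposition 1.

Each $D_C$ belongs to $\mathcal A$. This needs proof only in a c-SAF, where we have $M(D_C)=T\setminus\{C\}$. Regard $P=\mathtt{Prem}_p(D_C)$ as a set of one-node arguments. Each is a leaf of a member of $T\setminus\{C\}$, so $P$ has fewer nodes than $T$, and $P\subseteq F$ by Lemma 9(b). Hence $P$ is not a clash. Thus $P\cup\mathcal K_n$ is c-consistent, and so is $D_C$.

By Lemma 9(c), each $D_C$ is in $F$. By Proposition 2, $D_C\nprec C$ for some $C\in T$. Then $D_C$ defeats $C$, contradicting Lemma 9(a). So $F$ includes no clash, and we turn to the four assertions.

1. This is Lemma 9(b).

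2. Let $A=[A_1,\dots,A_k\to\psi]$ with all $A_i\in F$. By assertion 1, $\mathtt{Prem}_p(A)$ and $M(A)$ are subsets of $F$. The former is therefore not a clash, so $A$ is c-consistent and belongs to $\mathcal A$. Lemma 9(c) gives $A\in F$.

3. Suppose $X,Y\in F$ and $\mathtt{Conc}(X)\in\overline{\mathtt{Conc}(Y)}$. Since $M(X)\cup M(Y)\subseteq F$ is not a clash, (M2) shows that the conclusions are not contradictories. So $\mathtt{Conc}(X)$ is a contrary of $\mathtt{Conc}(Y)$. As the theory is well formed, $Y$ is basic. Then $X$ defeats $Y$, contradicting Lemma 9(a).

4. Suppose $X\in F$ attacks $Y\in F$ on $C$. By assertion 1, $C\in F$, so by assertion 3 the attack is an undercut. It therefore succeeds, contradicting Lemma 9(a). ∎

Every defeat is an attack, so Theorem 3 applies to sets that are conflict free in either sense.

**Proof of Corollary 4.** If $E$ is complete then $E=F(E)$, and Theorem 3(1,2) applies. If $E$ is admissible then $\mathtt{Conc}(E)\subseteq Cl(\mathtt{Conc}(E))\subseteq\mathtt{Conc}(F(E))$ by Theorem 3(2), and the last set is consistent by Theorem 3(3). ∎

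**Proof of Corollary 5.**

1. By Theorem 3(1–3), $Cl(\mathtt{Prem}(F(E)))$ is contained in the consistent set $\mathtt{Conc}(F(E))$.
2. Acceptability is monotone in the defending set, so $E\cup\{A,A'\}\subseteq F(E)\subseteq F(E\cup\{A\})$. By Theorem 3(4), $E\cup\{A\}$ is attack conflict free.
3. A *def*-admissible $E$ lies in $F(E)$, and so is *att*-admissible by Theorem 3(4). The converse is immediate. The other semantics are defined in the same way from the admissible sets and the defeat relation. ∎

### 7.2 Proofs for Section 4

**Proof of Proposition 6.** The ordering was used only to find $C\in T$ with $D_C\nprec C$. The list in the proof of Proposition 2 has no repetitions if $M(D_C)=T\setminus\{C\}$ for all $C$. This is already so in a c-SAF. Consider then a SAF closed under contraposition.

Suppose $|T|\ge2$. Given $C\in T$, choose $B\in T\setminus\{C\}$ and put $S=\mathtt{Conc}(T)\cup\mathcal K_n$. We have $S\vdash\mathtt{Conc}(D_B)$, and $\mathtt{Conc}(B)$ is a contradictory of $\mathtt{Conc}(D_B)$. Contraposition gives

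$$(S\setminus\{\mathtt{Conc}(C)\})\cup\{\mathtt{Conc}(B)\}\vdash-\mathtt{Conc}(C).$$

The left side lies in $\langle T\setminus\{C\}\rangle$. By the first paragraph of the proof of Proposition 1, we may take $M(D_C)=T\setminus\{C\}$.

Suppose $T=\{C\}$. If $M(D_C)=\emptyset$, there is again no repetition. Otherwise $D_C$ is a strict continuation of $\{C\}$, and $C\nprec C$ gives $D_C\nprec C$ by condition 1(iii) of Definition 8. ∎

**Proof of Proposition 8.** Let $T$ and the $D_C$ be as in (R). If $T$ consists of ordinary premises, put $f=\mathtt{Prem}_p$; in this case all $C$ and $D_C$ are strict. Otherwise put $f=\mathtt{LDR}$ for last link, and $f=\mathtt{DefRules}$ for weakest link. Among the $C\in T$ with $f(C)\ne\emptyset$, choose one for which $f(C)$ is $\lhd$-minimal.

If $D_C\prec C$, then in each case the definition of the ordering gives

$$\bigcup_{B\in M(D_C)}f(B)=f(D_C)\lhd f(C).$$

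Hence $f(B)\lhd f(C)$ for some $B\in M(D_C)\subseteq T$. This forces $f(B)\neq\emptyset$ and contradicts the choice of $C$. So (R) holds, and it is the only property of the ordering used in proving Theorem 3 and its corollaries. ∎
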